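# How Many Convex Programs Does It Take to Recover a Sparse Probability Measure?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pilanci, El Ghaoui and Chandrasekaran recover sparse probability measures with a nonconvex penalty that splits into $n$ convex programs. We ask what the best list of $N$ convex programs can achieve. For an arbitrary measurement matrix with randomly labeled columns, we bound the necessary length of the list above and below in terms of a joint halfspace depth of the support. As a first application we find the exchange rate between programs and Gaussian measurements. The shortest list that recovers $k$ atoms among $n$ from $k\le m\le 2k\log(n/k)$ measurements has length

$$\exp\Big(k\log(n/k)-m/2+O\big(k\sqrt{\log(n/k)}\big)\Big).$$

Linear programs attain this length, and the lower bound holds even for programs that know the weights of the atoms. For fixed $k$, it follows that the $n$ programs of Pilanci et al. are optimal to first order among all lists of that length. We also treat noisy recovery, random sign matrices and trigonometric moments.

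## 1 Introduction

Let $x$ be a vector with $k$ nonzero entries in the probability simplex $\Delta\subset\mathbb R^n$, and let $A\in\mathbb R^{m\times n}$. We study programs of the form

$$\min_{z\in\Delta}\ R(z)\quad:\quad Az=Ax, \tag{1}$$

where the *penalty* $R:\Delta\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous. We say that $R$ *recovers* $x$ if $x$ is the unique solution. A list of penalties recovers $x$ if one of its members does.

The $\ell_1$ norm is constant on $\Delta$. Pilanci, El Ghaoui and Chandrasekaran [1] replace it by $1/\max_i z_i=\min_i 1/z_i$, a minimum of $n$ convex functions. They solve one program for each piece and, in their selection scheme, keep the sparsest answer. Lists of linear programs are also used to find sparse vectors in subspaces [2], [3]. The device is general: if $x$ uniquely minimizes $\min(R_1,\dots,R_N)$ over the feasible set, then the list $R_1,\dots,R_N$ recovers $x$. How many measurements can the best list of length $N$ save?

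To make this precise, let $x$ be a uniformly random rearrangement of a given probability vector with $k$ atoms. Let $A$ be independent of $x$, with i.i.d. columns. Define $N^*$ as the least length of a fixed list that recovers $x$ with probability at least $1/2$. The penalties may depend on the weights of the atoms and on the law of $A$. They need not be symmetric or efficiently computable. With $L=\log(n/k)$, we prove the following.

| Measurements | Setting | $\log N^*$ |
|---|---|---|
| Gaussian | any weights, $k\le m\le 2kL$ | $kL-m/2+O(k\sqrt L)$ |
| Random signs | any weights, $k,L\to\infty$, $m/(2kL)\to\alpha\in(0,1)$ | $kL-m/2+o(kL)$ |
| Trigonometric moments | equal weights, $k\le m\le 2k$, $m$ even | $(k-m/2)L+O(k\sqrt L)$ |

Thus $N$ convex programs save $2\log N$ Gaussian measurements and no more, up to the stated error. All three lower bounds come from one theorem that holds for every matrix.

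Earlier analyses concern a single program. The Gaussian threshold $m\sim 2kL$ for linear programming is due to Donoho and Tanner [4], and the threshold of any given convex penalty is determined by its descent cone [5], [6]. Celentano and Montanari [7] prove lower bounds over a broad class of permutation-invariant convex penalties for Gaussian matrices with $m$ proportional to $n$. Traonmilin, Gribonval and Vaiter [8] show that the $\ell_1$ norm is the best convex penalty under criteria based on restricted isometries. Overlap gaps [9] and low-degree polynomials [10] give evidence of computational hardness below the linear programming threshold. To our knowledge, the optimal trade-off for lists of convex programs has not been determined for any of these designs.

For $k=1$ our depth is Tukey's halfspace depth [11], up to normalization. Our main theorem is then a relative of the $\varepsilon$-net theorem [12] and of the relation between depth and random convex hulls established by Hayakawa, Lyons and Oberhauser [13]. From the $\varepsilon$-net argument we borrow the union bound over sets cut out by halfspaces. The linear programs of Section 3 combine random deletion of coordinates, as in Prange's decoder [14], with the least-squares certificate of Fuchs [15].

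Throughout, $m\ge k$ and $L\ge 9$. Logarithms are natural, and $C,c$ denote positive absolute constants that may change from line to line.

## 2 Optimizing over all convex penalties

Fix a matrix $A$ with columns $a_1,\dots,a_n$, and a vector $x\in\Delta$ with support $S$ of size $k$. For a permutation $\sigma$ of $[n]=\{1,\dots,n\}$, write $(\sigma z)_{\sigma(i)}=z_i$ and $R^\sigma(z)=R(\sigma z)$. With $\sigma$ uniformly random, put

$$p^*(A,x)=\sup_R\ \mathbb P_\sigma\,(R^\sigma\text{ recovers }x).$$

This is the best success probability of a penalty that does not know the labels of the columns.

For a unit vector $w\in\mathbb R^m$, a margin $\gamma\ge0$ and $j\in S$, let

$$W_j(w)=\{l\notin S:\ \langle w,a_l-a_j\rangle\ge\gamma\},\qquad r_j(w)=|W_j(w)|.$$

The *joint depth* of $S$ is

$$D_\gamma=\min_{\|w\|_2=1}\ \prod_{j\in S}\Big(1+\frac{r_j(w)}k\Big),\qquad D=D_0. \tag{2}$$

It lies between $1$ and $e^{kL}$. It is small when a single direction places all the columns of $S$ near the top. We take $\gamma=0$ unless a margin is indicated.

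**Theorem 2.1.** *Let $M\le k!$ be the number of distinct orderings of the $k$ nonzero weights of $x$. For every $A$ and $x$,*

$$\frac{1}{M\,(50L)^k\,D}\ \le\ p^*(A,x)\ \le\ \frac{(100\,mL^3/k)^k}{D}. \tag{3}$$

*The lower bound is achieved by a random linear feasibility program whose law depends only on $n$ and the weights.*

A list of $N$ penalties succeeds with probability at most $Np^*$, and independent copies of the random program give a converse. For equal weights, the number of programs needed is therefore $D\exp(O(k\log(mL/k)))$. The same holds for general weights with an additional error $O(k\log k)$ in the exponent. The factor $M$ cannot be removed in general, since $A=0$ gives $D=e^{kL}$ and $1/p^*=M\binom nk$.

Some limit on what the penalty knows about $A$ is unavoidable. Suppose $A$ is injective on the rearrangements of $x$. Let $R$ be the convex envelope of the function equal to $\|Az\|_2^2$ on these rearrangements and $+\infty$ elsewhere. By strict convexity, $R(z)\ge\|Az\|_2^2$, with equality exactly at the rearrangements. So this one penalty, which encodes an exhaustive search, recovers all of them.

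### 2.1 Winners of random boxes

The idea behind the upper bound is that recovery forces $x$ to have the least penalty in a product set of roughly $D$ rearrangements. For a fixed product set, this has probability about $1/D$. The difficulty is that the set depends on a direction $w$ chosen after $\sigma$, and there can be far more than $D$ essentially different directions. The next lemma deals with this.

Assume $S=[k]$. A *placement* is an injection $s:[k]\to[n]$, and $\iota$ denotes the identity placement. A *box* is a set of placements $B_1\times\dots\times B_k$ whose sides $B_j\subseteq[n]$ are nonempty and pairwise disjoint.

Fix a score $F$ on placements, with values in $\mathbb R\cup\{+\infty\}$, and an integer $0\le h\le k$. A placement $s\in B$ *wins* the box $B$ if $F(s)<F(s')$ for every $s'\in B$ at Hamming distance more than $h$ from $s$. Any two winners are within distance $h$. Hence a box with sides of size at most $n/k$ has at most

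$$\Gamma_h=\binom kh(n/k)^h$$

winners.

Call a box *$w$-admissible* if $j\in B_j\subseteq\{j\}\cup W_j(w)$ for all $j$. Call the unit vector $w$ a *witness* for $\sigma$ if $\sigma\iota$ wins $\sigma B$ for every $w$-admissible box $B$.

**Lemma 2.2.** *For all $F$, $h$ and $\gamma$,*

$$\mathbb P_\sigma(\sigma\text{ has a witness})\le \Gamma_h\,(100\,mL^3/k)^k/D_\gamma.$$

*Proof.* Let $J$ be the number of powers of two in $[1,n/k]$, so that $J+1\le2L$. Put $K=\lceil 8mL^2/k\rceil\le 9mL^2/k$.

*Step 1: rounding the directions.* Given $w$, let $d_j$ be the largest power of two not exceeding $1+r_j(w)/(kK)$. Then

$$d_j\le n/k,\qquad r_j(w)\ge kK(d_j-1),\qquad \prod_j d_j\ge D_\gamma/(2K)^k. \tag{4}$$

Call $d=(d_1,\dots,d_k)$ the *shape* of $w$. There are at most $J^k$ shapes.

The sets $W_j(w)$ form a chain under inclusion. Let $\widetilde W_j$ be the smallest of the sets $W_i(w)$ with $d_i=d_j$. Then $\widetilde W_j\subseteq W_j(w)$ and $|\widetilde W_j|\ge kK(d_j-1)$. Moreover $\widetilde W_i\subseteq\widetilde W_j$ whenever $d_i\le d_j$. Call $(d_j,\widetilde W_j)_{j\le k}$ the *pattern* of $w$.

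Closed halfspaces in $\mathbb R^m$ have VC dimension $m+1$. By Sauer's lemma, the number of subsets they cut from at most $2n$ points is at most

$$\sum_{i\le m+1}\binom{2n}i\le (n/k)^{m+1}(1+k/n)^{2n}\le e^{3mL}. \tag{5}$$

A pattern is specified by a shape and at most $J$ such subsets. So there are at most $J^ke^{3mLJ}\le e^{7mL^2}$ patterns.

*Step 2: revealing $\sigma$ on the support.* For a shape $d$ and a placement $s$, let $f_d(s)$ be the probability that $s$ wins a uniformly random box that contains $s$ and has side sizes $d$. Such boxes exist because $\sum_jd_j\le n$.

Choosing $s$ uniformly and then the box is equivalent to choosing the box uniformly and then a uniform element $s$ of it. Thus $\mathbb Ef_d(\sigma\iota)\le\Gamma_h/\prod_jd_j$. By (4), Markov's inequality and a union bound,

$$\mathbb P\big(f_d(\sigma\iota)>e^{-k}\text{ for some shape }d\big)\le\Gamma_h(2eJK)^k/D_\gamma. \tag{6}$$

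*Step 3: revealing the rest of $\sigma$.* Condition on $\sigma\iota=s$, where $f_d(s)\le e^{-k}$ for every shape. Fix a pattern, and number its entries so that $d_1\le\dots\le d_k$. Draw $K$ independent uniformly random boxes $B^1,\dots,B^K$ that contain $s$ and have side sizes $d$. Set

$$V_j=\bigcup_{t\le K}\ \bigcup_{i\le j}\big(B_i^t\setminus\{s_i\}\big).$$

Then $|V_j|\le kK(d_j-1)\le|\widetilde W_j|$.

List the $n-k$ labels outside the range of $s$ as follows: first $V_1$, then $V_2\setminus V_1$, and so on, and finally the remaining labels. Put each group in uniformly random order. The construction is invariant under permutations of these $n-k$ labels, so the resulting ordering is uniform.

Its initial segments of lengths $|\widetilde W_1|,\dots,|\widetilde W_k|$ therefore have the same joint law as $\sigma\widetilde W_1,\dots,\sigma\widetilde W_k$, and they contain $V_1,\dots,V_k$ respectively. We can thus couple $\sigma$ with the boxes so that

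$$B_j^t\subseteq\{s_j\}\cup\sigma\widetilde W_j\qquad\text{for all }j,t.$$

Every $\sigma^{-1}B^t$ is then $w$-admissible for every $w$ with the given pattern. If any such $w$ is a witness, $s$ wins all $K$ boxes. This has probability $f_d(s)^K\le e^{-8mL^2}$.

Summing over patterns, the conditional probability that a witness exists is at most $e^{-mL^2}\le e^{-kL}\le1/D_\gamma$. Adding (6) and using $2eJK\le98\,mL^3/k$ proves the lemma. $\square$

### 2.2 Proof of Theorem 2.1

For a placement $s$ write $x(s)=\sum_jx_je_{s_j}$, so that $x(\iota)=x$ and $x(\sigma s)=\sigma x(s)$.

*Upper bound.* We apply Lemma 2.2 with $F(s)=R(x(s))$ and $h=\gamma=0$. Suppose $R^\sigma$ recovers $x$. Let $Z$ be the set of rearrangements $z\ne x$ with $R^\sigma(z)\le R^\sigma(x)$. Each satisfies $\langle x,z\rangle<\langle x,x\rangle$, so $x\notin\operatorname{conv}Z$. By convexity, $R^\sigma\le R^\sigma(x)$ on $\operatorname{conv}Z$. Recovery therefore implies $Ax\notin\operatorname{conv}(AZ)$, and there is a unit vector $w$ with

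$$\langle w,Az\rangle<\langle w,Ax\rangle\qquad\text{for all }z\in Z.$$

Let $s\ne\iota$ belong to a $w$-admissible box. Then $x(s)\neq x$, because $x(s)$ has mass outside $S$. Also $\langle w,Ax(s)\rangle\ge\langle w,Ax\rangle$. Hence $x(s)\notin Z$, which means $F(\sigma s)>F(\sigma\iota)$. So $w$ is a witness, and the lemma gives the bound.

*Lower bound.* Draw $q_1,\dots,q_k$ independently and uniformly from $\{1,2,4,\dots,2^J\}$. Form disjoint sets $U_1,\dots,U_k$ by assigning each index independently to $U_j$ with probability $1/(2kq_j)$, and to no set with the remaining probability. Let $R$ be zero on the polytope

$$P=\Big\{z\in\Delta:\ \sum_{l\in U_j}z_l=x_j\text{ for }j=1,\dots,k\Big\}$$

and infinite elsewhere. Its law is invariant under relabeling.

Let $w$ attain the minimum in (2). There are $k!/M$ permutations $\pi$ of $[k]$ with $x_{\pi(j)}=x_j$ for all $j$. For each of them, let $E_\pi$ be the event that for all $j$:

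- $q_j$ is the least power of two that is at least $1+r_{\pi(j)}(w)/k$;
- $\pi(j)\in U_j$ and $U_j\cap W_{\pi(j)}(w)=\emptyset$.

These events are disjoint. On $E_\pi$, the index $\pi(j)$ is the unique maximizer of $\langle w,a_l\rangle$ over $l\in U_j$. So $x$ is the unique maximizer of $\langle w,Az\rangle$ on $P$, and $R$ recovers $x$.

The prescribed values of $q_j$ satisfy $\prod_jq_j\le2^kD$. Given these values, an index $l\notin S$ violates $E_\pi$ with some probability $\theta_l\le1/2$, and

$$\sum_{l\notin S}\theta_l=\sum_j\frac{r_{\pi(j)}(w)}{2kq_j}\le \frac k2.$$

Since $1-\theta\ge4^{-\theta}$ on $[0,1/2]$,

$$\mathbb P(E_\pi)\ge(2L)^{-k}\cdot\frac1{(4k)^kD}\cdot2^{-k}.$$

Sum over $\pi$, and use $k!\ge(k/e)^k$ and $16e<50$. $\square$

## 3 Recovering a Measure from Gaussian Measurements

We return to the random model of the introduction. The upper bound will use the linear programs

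$$\max_{z\in\Delta}\ \sum_{l\in T}z_l\quad:\quad Az=Ax, \tag{7}$$

indexed by sets $T\subseteq[n]$. The programs of [1] are those with $|T|=1$.

**Theorem 3.1.** *Let $A$ have i.i.d. $\mathcal N(0,1)$ entries. Let $m\le2kL$ and $\sqrt k\le t\le\sqrt{kL}$.*

*(a) Every fixed list of $N$ penalties with*
$$\log N\le kL-m/2-Ct\sqrt{kL}$$
*recovers $x$ with probability at most $6e^{-t^2/2}$.*

*(b) There is a list of $N$ programs of the form (7), independent of the weights, with*
$$\log N\le kL-m/2+Ct\sqrt{kL},$$
*that recovers $x$ with probability at least $1-3e^{-t^2/2}$.*

Taking $t=3\sqrt k$ gives $\log N^*=kL-m/2+O(k\sqrt L)$. Taking $t=\sqrt k\,L^{1/4}$ makes the two probabilities tend to $0$ and $1$ whenever $n/k\to\infty$, with an error $o(kL)$ in the exponent.

We first bound the depth for any column distribution $\mu$. For $j\in S$, put

$$\lambda_j(w)=\min\big\{L,\ -\log\mu\{a:\langle w,a-a_j\rangle\ge\gamma\}\big\},\qquad \Lambda_\gamma=\sup_{\|w\|_2=1}\sum_{j\in S}\lambda_j(w).$$

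These quantities depend on $A$ only through the submatrix $A_S$.

**Lemma 3.2.** *If the columns are i.i.d. with law $\mu$ and $m\le2kL$, then with probability at least $1-4e^{-mL}$,*

$$\log D_\gamma\ge kL-\Lambda_\gamma-k\log(64L^2).$$

*Proof.* We use the relative deviation inequality of Vapnik and Chervonenkis, in the form proved in [16]. If $\hat\mu$ is the empirical measure of $n'$ samples and a class of sets has growth function $\Pi$, then

$$\mathbb P\Big(\mu(H)-\hat\mu(H)>\delta\sqrt{\mu(H)}\text{ for some }H\Big)\le4\,\Pi(2n')\,e^{-n'\delta^2/4}.$$

Apply this to closed halfspaces and the $n'=n-k$ columns outside $S$, with $n'\delta^2=16mL$. By (5), the exceptional probability is at most $4e^{-mL}$.

Outside the exceptional event, a halfspace $H$ containing $r$ of these columns satisfies

$$n'\mu(H)\le r+4\sqrt{mL\,n'\mu(H)}\le r+\tfrac12n'\mu(H)+8mL.$$

So $n'\mu(H)\le16mL(1+r/k)$. Since $n'\ge n/2$ and $m\le 2kL$, we get $1+r/k\ge e^L\mu(H)/(64L^2)$. Also $1+r/k\ge1$. Hence $1+r_j(w)/k\ge e^{L-\lambda_j(w)}/(64L^2)$ for all $j$ and $w$. Multiply over $j$. $\square$

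*Proof of Theorem 3.1.* With probability at least $1-e^{-t^2/2}$ each, we have [17]

$$\|A_S\|\le\sqrt m+\sqrt k+t,\qquad s_{\min}(A_S)\ge\sqrt m-\sqrt k-t. \tag{8}$$

These bounds are valid for every $t\geq 0$.

(a) Relabeling the columns of $A$ and the entries of $x$ by the same permutation preserves their joint law. A fixed list therefore has the same success probability as its random relabeling, which is at most

$$\mathbb E\min\{1,\ Np^*(A,x)\}. \tag{9}$$

For a standard normal $g$, integrating the density over $[|\xi|,|\xi|+1]$ gives $-\log\mathbb P(g\ge\xi)\le\frac12(|\xi|+1)^2+1$. Apply this with $\xi=\langle w,a_j\rangle+\gamma$ and sum over $j\in S$. The triangle inequality in $\mathbb R^k$ yields

$$\Lambda_\gamma\le\tfrac12\big(\|A_S\|+(1+\gamma)\sqrt k\big)^2+k. \tag{10}$$

On the first event in (8), this gives $\Lambda_0\le m/2+Ct\sqrt{kL}$. Now use Lemma 3.2 and Theorem 2.1, noting that $k\log L\le t\sqrt{kL}$. Outside an event of probability $4e^{-mL}+e^{-t^2/2}\le5e^{-t^2/2}$,

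$$\log p^*(A,x)\le-kL+m/2+Ct\sqrt{kL}.$$

Since $t^2\le t\sqrt{kL}$, a large enough constant in the hypothesis gives $Np^*\le e^{-t^2/2}$ there. The claim follows from (9).

(b) Let $w=A_S(A_S^TA_S)^{-1}\mathbf 1$. Then $\langle w,a_j\rangle=1$ for $j\in S$, and $\|w\|_2^2\le k/s_{\min}(A_S)^2$. Put $W=\{l\notin S:\langle w,a_l\rangle\ge1\}$.

If $S\subseteq T$ and $T\cap W=\emptyset$, then (7) recovers $x$. Indeed, the optimal value is $1$, so an optimal $z$ is supported in $T$. Feasibility gives $\sum_lz_l(1-\langle w,a_l\rangle)=0$, so $z$ is supported in $S$. Since $A_S$ is injective, $z=x$.

Let $\kappa=\max\{\sqrt m-2t,0\}$ and $\rho=\exp(L-\kappa^2/(2k))\ge1$. Condition on $S$ and on a value of $A_S$ satisfying the second event in (8). Each $l\notin S$ lies in $W$ independently, with probability at most $e^{-\kappa^2/(2k)}=k\rho/n$. Thus $\mathbb Ee^{|W|}\le e^{2k\rho}$, and $|W|\le2k\rho+t^2$ except with probability $e^{-t^2}$.

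Let $T$ contain each index independently with probability $1/(2\rho)$. When the bound on $|W|$ holds, $T$ contains $S$ and avoids $W$ with probability at least

$$p=(2\rho)^{-k}e^{-2k-t^2}.$$

A list of $N=\lceil t^2/p\rceil$ independent sets then fails with probability at most $e^{-t^2}$. Since $\kappa^2\ge m-4t\sqrt m$, this $N$ has the stated size. The sufficient condition does not involve the weights, so averaging gives one fixed list that works for all weights. $\square$

### 3.1 Optimality of the minimal cardinality selection scheme

For Gaussian $A$, the vector $x$ is almost surely the only feasible point with at most $k$ atoms. To see this, fix a set $T$ of size $k$. The differences $z-x$, with $z\in\Delta$ supported in $T$, span a space of dimension at most $k\le m$. The matrix $A$ is almost surely injective on that space. So whenever a list recovers $x$, selecting its sparsest answer returns $x$.

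**Corollary 3.3.** *Fix $k\ge2$ and $\varepsilon>0$, and let $n\to\infty$. If $m\ge(2k-2+\varepsilon)\log n$, the $n$ linear programs of [1] recover $x$ with probability tending to one. If $m\le(2k-2-\varepsilon)\log n$, every fixed list of $n$ penalties fails with probability tending to one.*

*Proof.* The second claim is Theorem 3.1(a) with $t=\sqrt k\,L^{1/4}$.

For the first, we construct the dual certificate of [1]. Fix $i\in S$ and let $w$ be the minimum-norm solution of $A_S^Tw=\mathbf 1-e_i$. By (8), $\|w\|_2^2\le(1+o(1))(k-1)/m$ with probability tending to one. A union bound then gives $\langle w,a_l\rangle<1$ for all $l\notin S$, again with probability tending to one. Every feasible $z$ satisfies

$$z_i+\sum_{l\notin S}z_l\,(1-\langle w,a_l\rangle)=x_i.$$

So $z_i\le x_i$, with equality only if $z$ is supported in $S$, that is, only if $z=x$. $\square$

When both $k$ and $n/k$ tend to infinity, $\log n=o(kL)$. By Theorem 3.1(a), no list of polynomial length then improves the leading constant in the threshold $2kL$.

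### 3.2 Noisy measure recovery

With noisy data $b$, the method of [1] minimizes $\|Az-b\|_2^2+\lambda R(z)$ for each $R$ in its list. More generally, let $\hat x$ be the unique minimizer on $\Delta$ of $f(Az)+\lambda R(z)$. The real-valued loss $f$ and the parameter $\lambda>0$ may depend on the data in any way. Then $R$ recovers $\hat x$ from $A\hat x$ in the sense of (1), so the next theorem applies to all such estimators at once.

**Theorem 3.4.** *In the setting of Theorem 3.1, suppose the weights are equal and $0<\varepsilon<1/4$. Fix a list of $N$ penalties with*

$$\log N\le kL-m/2-Ct\sqrt{kL}-C\sqrt\varepsilon\,kL.$$

*With probability at least $1-7e^{-t^2/2}$, no penalty in the list recovers any $\hat x\in\Delta$ with $\|\hat x-x\|_2\le\varepsilon\|x\|_2$.*

*Proof.* As before, relabel the list at random and take $S=[k]$. For a penalty $R$ in the list, define

$$\mathcal B(s)=\{z\in\Delta:\|z-x(s)\|_2\le\varepsilon/\sqrt k\},\qquad F(s)=\min_{\mathcal B(s)}R.$$

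By (8) with deviation $2\sqrt{kL}$, all submatrices of $A$ with $k$ columns have norm at most $4\sqrt{kL}$, except with probability $\binom nke^{-2kL}\le e^{-t^2/2}$. Assume this holds.

For $z\in\mathcal B(s)$, the vector $v=z-x(s)$ sums to zero and has at most $k$ negative entries. Hence $\|v\|_1\le2\varepsilon$. Split its entries, in order of decreasing magnitude, into blocks of size $k$. The Euclidean norms of the blocks sum to at most $\|v\|_2+\|v\|_1/\sqrt k\le3\varepsilon/\sqrt k$. Therefore

$$\|Az-Ax(s)\|_2\le12\varepsilon\sqrt L\qquad\text{for all }z\in\mathcal B(s). \tag{11}$$

Take $h=\lfloor\sqrt\varepsilon\,k\rfloor$ and $\gamma=24\sqrt{\varepsilon L}$. Suppose $R^\sigma$ recovers some $\hat x\in\mathcal B(\iota)$. The set

$$Z=\Big\{z\in\Delta:\ R^\sigma(z)\le R^\sigma(\hat x),\ \ \sum_{j\in S}z_j\le1-\sqrt\varepsilon+\varepsilon\Big\}$$

is compact and convex. It does not contain $\hat x$, whose mass on $S$ is at least $1-\varepsilon$. So $A\hat x\notin AZ$, and some unit vector $w$ satisfies $\langle w,Az\rangle<\langle w,A\hat x\rangle$ on $Z$.

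We claim that $w$ is a witness. Otherwise, some placement $s$ in a $w$-admissible box moves more than $\sqrt\varepsilon\,k$ atoms out of $S$ and has $F(\sigma s)\le F(\sigma\iota)$. Then some $z\in\mathcal B(s)$ has $R^\sigma(z)\le R^\sigma(\hat x)$. Its mass on $S$ is at most $1-\sqrt\varepsilon+\varepsilon$, so $z\in Z$. But admissibility and (11) give

$$\langle w,Az-A\hat x\rangle\ge\sqrt\varepsilon\,\gamma-24\varepsilon\sqrt L=0,$$

a contradiction.

Finally, $\log\Gamma_h\le k+\sqrt\varepsilon\,kL$. On the first event in (8), inequality (10) gives $\Lambda_\gamma\le m/2+Ct\sqrt{kL}+C\sqrt\varepsilon\,kL$. Apply Lemmas 2.2 and 3.2 and sum over the list, as in Theorem 3.1(a). $\square$

## 4 Other Moment Constraints

### 4.1 Probabilities of random events

Suppose each measurement is the mass of a uniformly random subset of $[n]$. Since the total mass is known, this is equivalent to taking $A$ with independent uniform $\pm1$ entries. For growing $k$, the exchange rate is the Gaussian one.

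**Theorem 4.1.** *Let $A$ have independent uniform $\pm1$ entries. If $k,L\to\infty$ and $m/(2kL)\to\alpha\in(0,1)$, then for arbitrary weights*

$$\log N^*=kL-m/2+o(kL).$$

*Proof.* We use two standard bounds for sign matrices [17]. First, since $m/k\to\infty$, all singular values of $A_S$ are $(1+o(1))\sqrt m$ with probability tending to one. Second, a $\beta\times k$ sign matrix has norm at most $C(\sqrt\beta+\sqrt k+t)$ except with probability $2e^{-t^2}$.

The proof of Theorem 3.1(b) now gives the upper bound. Take $\kappa^2=(1-o(1))m$ and $t=\sqrt k$, and replace the Gaussian tail bound by Hoeffding's inequality. For the lower bound, by (9), Theorem 2.1 and Lemma 3.2, it suffices to show that $\Lambda_0\le m/2+o(kL)$ with probability tending to one. Fix $0<\eta<1/2$.

*A tail estimate.* If $a$ is a uniform sign vector and $\|y\|_\infty\le\eta$, then for every $w$,

$$-\log\mathbb P(\langle w,a-y\rangle\ge0)\le(\tfrac12+\eta^2)\|y\|_2^2+C\|y\|_2+C. \tag{12}$$

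To prove this, let $Q$ be the product law on signs with mean $y$. Under $Q$, the variable $X=\langle w,a-y\rangle$ is centered and satisfies $\mathbb EX^4\le C(\mathbb EX^2)^2$. Hölder's inequality then gives $Q(X\ge0)\ge c$.

The log-likelihood ratio $\sum_i\log(1+y_ia_i)$ has $Q$-mean at most $\sum_i(y_i^2/2+y_i^4)$ and $Q$-variance at most $2\|y\|_2^2$. By Chebyshev's inequality, it exceeds its mean by more than $C\|y\|_2$ with $Q$-probability at most $c/2$. Changing measure on the rest of the event $\{X\ge0\}$ proves (12).

*Bounding $\Lambda_0$.* Put $\beta=\lceil\eta^2L\rceil$, so that $\log\binom m\beta=O(\beta\log k)$. By a union bound, with probability tending to one every $\beta\times k$ submatrix of $A_S$ has squared norm $O(k+\beta\log k)=o(\beta k)$. Assume this and the singular value estimate. What follows is deterministic and uniform in $w$.

Fix a unit vector $w$ and write $\lambda_j=\lambda_j(w)$. Let $\tau_j=\sqrt{2\lambda_j}$ if $\lambda_j\ge\eta L$, and $\tau_j=0$ otherwise. Then

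$$\sum_j\lambda_j\le\|\tau\|_2^2/2+\eta kL. \tag{13}$$

We may assume $\|\tau\|_2^2\ge m$, since otherwise (13) already suffices. Put

$$v=A_S\tau/\|\tau\|_2^2,\qquad I=\{i\in[m]:|v_i|>\eta/\sqrt{2L}\}.$$

Note that $\|v\|_2\le\|A_S\|/\|\tau\|_2\le2$. Any $\beta$ rows indexed by $I$ would form a submatrix of squared norm at least $\beta\eta^2m/(2L)\sim\alpha\eta^2\beta k$, as we see by applying it to $\tau$. This is impossible, so $|I|\le\eta^2L$.

For $j\in S$, let $y^j\in\mathbb R^m$ agree with $a_j$ on $I$ and with $\tau_jv$ off $I$. Then $\sum_j\tau_jy^j=\sum_j\tau_ja_j$. Hence some $j$ with $\tau_j>0$ satisfies $\langle w,y^j\rangle\ge\langle w,a_j\rangle$.

A random sign vector agrees with $y^j$ on $I$ with probability $2^{-|I|}$, and (12) applies to the other coordinates. Therefore

$$\lambda_j\le\eta^2L+(1+2\eta^2)\lambda_j\|v\|_2^2+C\sqrt L.$$

Dividing by $\lambda_j\ge\eta L$ gives $(1+2\eta^2)\|v\|_2^2\ge1-\eta-o(1)$. It follows that

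$$\|\tau\|_2^2\le\frac{\|A_S\|^2}{\|v\|_2^2}\le\Big(\frac{1+2\eta^2}{1-\eta}+o(1)\Big)m.$$

Substitute this in (13) and let $\eta\to0$. $\square$

### 4.2 Trigonometric moments

The exchange rate does depend on the design. A Gaussian measurement shortens the optimal list by a factor of about $\sqrt e$, whereas a trigonometric moment shortens it by about $\sqrt{n/k}$.

**Theorem 4.2.** *Let $a_l=(\cos i\theta_l,\ \sin i\theta_l)_{i=1}^\nu$, where the nodes $\theta_l$ are independent and uniform on the circle. Let $m=2\nu$ satisfy $k\le m\le2k$. For equal weights,*

$$\log N^*=(k-m/2)L+O(k\sqrt L).$$

*Proof.* Choose $\nu$ indices in $S$. The trigonometric polynomial $-\prod_j(1-\cos(\theta-\theta_j))$, with the product over these indices, has degree $\nu$. It attains its maximum exactly at the chosen nodes. Its nonconstant coefficients give a direction in which $r_j=0$ for the chosen indices, so $\log D\le(k-\nu)L$. Independent copies of the random program in Theorem 2.1 give the upper bound on $N^*$.

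For the lower bound, call $j\in S$ *shallow* in the direction $w$ if $k+r_j(w)\le ne^{-4\sqrt L}$. Let $\ell=\lceil k/\sqrt L\rceil$, and suppose some direction has at least $\nu+\ell$ shallow atoms.

Consider the superlevel set of the corresponding polynomial at the lowest shallow atom. It is a union of at most $\nu$ arcs. It contains all the shallow atoms and at most $ne^{-4\sqrt L}-k$ nodes outside $S$. So some $\ell$ of the $k$ gaps between consecutive atoms together contain at most this many nodes.

Starting from a uniformly chosen atom, the gap sizes form a uniformly random composition of $n-k$ into $k$ nonnegative parts. In particular they are exchangeable. If the first $\ell$ gaps have so small a total, then $\ell$ of the other $k-1$ atoms lie among the next $\lfloor ne^{-4\sqrt L}\rfloor$ nodes. A union bound over the gaps and the atoms bounds the probability that such a direction exists by

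$$\binom k\ell\binom{k-1}\ell\big(2e^{-4\sqrt L}\big)^\ell\le(8e^{-4})^k<\tfrac14.$$

Otherwise, every direction has at most $\nu+k/\sqrt L$ shallow atoms. Every remaining atom contributes at least $L-4\sqrt L$ to the logarithm of the product in (2), and all contributions are nonnegative. Thus $\log D\ge(k-\nu)L-5k\sqrt L$ with probability at least $3/4$. Theorem 2.1 and (9) complete the proof. $\square$

## 5 Conclusions and Future Directions

The number of convex programs needed to recover a sparse measure is governed by the joint depth of its support. For Gaussian measurements this gives the trade-off

$$m+2\log N^*=2k\log(n/k)+O\big(k\sqrt{\log(n/k)}\big).$$

For fixed $k$, the scheme of [1] lies on this curve to first order.

The lower bounds cover any rule that picks a penalty from a fixed finite family after seeing the data. They are not hardness results for general algorithms. In particular, they do not cover iterative reweighting, which builds new penalties from the data.

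Two questions remain open. When $k$ is proportional to $n$, our error term is linear in $n$, so the exact exponent in that regime is undetermined. For arbitrary matrices and unequal weights, it would also be useful to have a refinement of the joint depth that accounts for the factor $M$ in Theorem 2.1.
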